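# Positive definiteness of the unbiased concentration estimator in decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decomposable Gaussian graphical model, the minimum variance unbiased estimator (MVUE) of the concentration matrix has a closed form and dominates the maximum likelihood estimator (MLE) in mean-squared error. However, it need not be positive definite. We ask how many samples make it so. For every decomposable graph and every true parameter, we define an effective dimension $q$ and, through a convex program, a critical sample size $n_*\in[q,4q]$. We prove that the probability of positive definiteness jumps from zero to one at $(1+o(1))n_*$ samples whenever the clique size and $\log^3p$ are $o(q)$, where $p$ is the number of variables. For arbitrary clique sizes, we locate the transition within a constant factor and an additive $O(\log^3p)$. No condition number assumption is made. The same quantity governs all estimators: for $n\gg q\gg\log^3p$, the local minimax relative spectral error is asymptotically $\sqrt{n_*/n}$, and the MVUE attains it. For a strongly correlated first order autoregression, the threshold is the integrated autocorrelation time. For multiscale trees, it changes from at most polylogarithmic to polynomial in $p$ at the Kesten–Stigum bound.

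## I. Introduction

A main attraction of Gaussian graphical models is that they allow estimation from far fewer samples than variables. When the graph is decomposable, the MLE of the concentration (inverse covariance) matrix is a signed sum of small local inverses. It is positive definite as soon as the sample size reaches the size of the largest clique [2]. The corresponding sample size for general graphs, the maximum likelihood threshold, has been studied extensively [3]–[5].

Wiesel, Eldar and Hero [1] showed that reweighting the local inverses gives the MVUE, and that it dominates the MLE in mean-squared error. They also noticed a cost. With two overlapping cliques, the MVUE cannot be positive definite unless $n>p+1$, as though the sparsity were absent. Their remedy was a projection onto the semidefinite cone. We know of no result that says when this remedy is needed in other models, such as the banded and multiscale models that motivated their work. Indefinite unbiased estimates have been studied in the different setting of variance components [6].

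A related literature bounds the spectral norm error of estimators in banded and decomposable models [7]–[9]. These bounds assume that the eigenvalues of the true matrix are bounded away from zero and infinity. They exclude strong correlations and do not identify thresholds. Results without a condition number assumption are available for recovering the graph [10], [11], which is a different task.

In this paper, we determine the sample size at which the MVUE becomes positive definite. The answer depends on the true parameter and not only on the graph. The main step is a Gaussian approximation of the MVUE that remains valid when its relative error is of order one. In that regime, the quadratic term in the expansion of the MLE is as large as the linear term. We show that the bias correction cancels this term in spectral norm, and not merely in expectation. The spectral edges of the remaining Gaussian matrix follow from the concentration theory of Bandeira, Boedihardjo, Cipolloni, Schröder and van Handel [12], [13] and a formula of Lehner [14]. We then show that the threshold also fixes the best relative accuracy that any estimator can achieve.

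Section II recalls the estimators and defines the critical sample size. Section III gives an exact criterion for positive definiteness and a necessary sample size. Section IV contains the threshold theorem and the minimax result. Section V works out examples, and Section VI concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\preceq$ for the semidefinite order, and $e_j$ for the coordinate vectors. The principal block of $S$ indexed by $A$ is $S_A$, and $[\cdot]^0$ pads a block with zeros to size $p\times p$. The letter $C$ denotes universal constants that may change from line to line.

## II. Unbiased estimation in decomposable models

### A. The estimators

Consider a decomposable graph on $p\ge2$ nodes. Let $\mathcal C_1,\dots,\mathcal C_m$ be a perfect sequence of its cliques, with separators $\mathcal S_k=\mathcal C_k\cap(\mathcal C_1\cup\dots\cup\mathcal C_{k-1})$, and let $c=\max_k|\mathcal C_k|$. For a set function with $f(\emptyset)=0$, write
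$$
\sum\nolimits^{\pm}_A f(A)=\sum_{k=1}^m f(\mathcal C_k)-\sum_{k=2}^m f(\mathcal S_k).
$$
The model $\mathcal K$ consists of the matrices $K\succ0$ that vanish at all non-edges. We observe independent vectors $x[1],\dots,x[n]\sim\mathcal N(0,\Sigma)$ with $K=\Sigma^{-1}\in\mathcal K$, and put $S=\sum_i x[i]x[i]^T$. We assume throughout that $n\ge c+2$. The MLE [2] and the MVUE [1] are
$$
\hat K_{\rm MLE}=\sum\nolimits^{\pm}_A n\,[S_A^{-1}]^0,\qquad
\hat K=\sum\nolimits^{\pm}_A (n-|A|-1)\,[S_A^{-1}]^0. \tag{1}
$$
We use two standard facts [2]. The clique blocks of $S$ form a complete sufficient statistic. The matrix $\hat\Sigma=\hat K_{\rm MLE}^{-1}$ agrees with $S/n$ on every clique.

### B. Problem formulation

Given the graph and $K$, we want to find the sample sizes for which $\hat K\succ0$ with high probability. The answer involves the linear map
$$
\Phi(\Theta)=\sum\nolimits^{\pm}_A\big\{\operatorname{Tr}(\Theta Q_A)\,Q_A+Q_A\Theta Q_A\big\},\qquad Q_A=[\Sigma_A^{-1}]^0 .
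$$
We define the *effective dimension* and the *critical sample size* by
$$
q=q(K)=\lambda_{\max}\big(\Sigma^{1/2}\Phi(\Sigma)\Sigma^{1/2}\big), \tag{2}
$$
$$
n_*=\inf\Big\{\nu>0:\ \Theta^{-1}+\tfrac1\nu\Phi(\Theta)\preceq K\ \text{ for some }\Theta\succ0\Big\}. \tag{3}
$$
Here $\Phi(\Sigma)=\sum^{\pm}_A(|A|+1)Q_A$, so $\Phi(\Sigma)/n$ is the leading term in the bias of the MLE. For fixed $\nu$, a Schur complement turns the constraint in (3) into a linear matrix inequality.

We measure accuracy by the relative spectral error
$$
\operatorname{err}(\tilde K,K)=\|K^{-1/2}\tilde KK^{-1/2}-I\|.
$$
This is the smallest $\delta$ for which $(1-\delta)K\preceq\tilde K\preceq(1+\delta)K$.

## III. The effective dimension

### A. Innovations form

Number the nodes of $\mathcal C_1$ first, then those of $\mathcal C_2\setminus\mathcal S_2$, and so on. Let $P_j$ be the set of neighbors of $j$ that precede it. Put $F_j=P_j\cup\{j\}$ and $d_j=|P_j|$. Each $F_j$ is complete, $\max_jd_j=c-1$, and telescoping gives
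$$
\sum\nolimits^{\pm}_A f(A)=\sum_{j=1}^p\{f(F_j)-f(P_j)\}. \tag{4}
$$
For $K\in\mathcal K$, the regression of $x_j$ on $x_1,\dots,x_{j-1}$ involves only the variables in $P_j$ [2].

Write $\Sigma=TT^T$ with $T$ lower triangular, so that $x=Tz$ with $z$ standard Gaussian. Let $V_A$ be the span of the rows of $T$ indexed by $A$. Then $T^TQ_AT$ is the orthogonal projector onto $V_A$, and
$$
V_{P_j}\subseteq\operatorname{span}(e_1,\dots,e_{j-1}),\qquad V_{F_j}=V_{P_j}\oplus\operatorname{span}(e_j). \tag{5}
$$
Let the columns of $U_j$ be an orthonormal basis of $V_{P_j}$, and put
$$
\Pi_j=U_jU_j^T,\qquad \Lambda=\sum_j\Pi_j .
$$
By (4) and (5), the whitened map $\Psi(N)=T^T\Phi(TNT^T)T$ is
$$
\Psi(N)=\sum_j\Big\{N_{jj}\Pi_j+\big(\operatorname{Tr}(N\Pi_j)+2N_{jj}\big)e_je_j^T+\Pi_jNe_je_j^T+e_je_j^TN\Pi_j\Big\}. \tag{6}
$$
Taking $N=I$ in (6), and substituting $\Theta=\sqrt\nu\,TNT^T$ in (3), we obtain
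$$
q=\|\Lambda+\operatorname{diag}(d_j+2)\|,\qquad
\sqrt{n_*}=\inf_{N\succ0}\lambda_{\max}\big(N^{-1}+\Psi(N)\big). \tag{7}
$$
In particular, $q-c-1\le\|\Lambda\|\le q$.

Next we whiten the estimator. Let $Z$ be the $n\times p$ standard Gaussian matrix with rows $(T^{-1}x[i])^T$, and set
$$
Z_j=ZU_j,\qquad R_j=(Z_j^TZ_j/n)^{-1/2},\qquad g_j=-(Z_j^TZ_j)^{-1/2}Z_j^TZe_j .
$$
Let $r_j\sim\chi^2_{n-d_j}$ be the residual sum of squares of $Ze_j$ regressed on $Z_j$. By (5), $Z_j$ depends only on the first $j-1$ columns of $Z$. Given these columns, $g_j\sim\mathcal N(0,I_{d_j})$. Hence $g_1,\dots,g_p$ are independent. Define
$$
\xi_j=\frac{U_jR_jg_j}{\sqrt n},\qquad Y_j=\frac{U_jR_j^2U_j^T}{n},\qquad a_j=\frac{n-d_j-2}{r_j},
$$
with $\xi_j=0$ and $Y_j=0$ when $P_j$ is empty. The partitioned inverse formula gives
$$
T^T[S_{P_j}^{-1}]^0T=Y_j,\qquad T^T[S_{F_j}^{-1}]^0T=Y_j+(e_j+\xi_j)(e_j+\xi_j)^T/r_j .
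$$
Therefore, by (1) and (4),
$$
W:=T^T\hat KT=\sum_ja_j(e_j+\xi_j)(e_j+\xi_j)^T-\sum_jY_j, \tag{8}
$$
$$
T^T\hat K_{\rm MLE}T=\sum_j\frac n{r_j}(e_j+\xi_j)(e_j+\xi_j)^T. \tag{9}
$$
The matrix $W$ has the same eigenvalues as $K^{-1/2}\hat KK^{-1/2}$.

Finally, let $\Gamma$ be the strictly upper triangular matrix with columns $U_jg_j$. With an independent $\zeta\sim\mathcal N(0,I_p)$, define
$$
X=\Gamma+\Gamma^T+\sqrt2\operatorname{diag}(\zeta). \tag{10}
$$
Expanding over the independent columns and comparing with (6) shows that $E\{XNX\}=\Psi(N)$ for symmetric $N$. In particular, $\Psi$ preserves the semidefinite order.

### B. An exact criterion

**Theorem 1.** *For every $K\in\mathcal K$,*
$$
c+1\le q\le p+1,\qquad q\le n_*\le4q .
$$
*With probability one, $\hat K\succ0$ if and only if $n>q(\hat K_{\rm MLE})$.*

*Proof.* By (7), $q\ge\max_jd_j+2=c+1$. By (5), $\Lambda\preceq\operatorname{diag}(p-j)$. Since $d_j\le j-1$, this gives $q\le p+1$.

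The choice $N=I/\sqrt q$ in (7) gives $n_*\le4q$. Conversely, suppose that $N^{-1}+\Psi(N)\preceq tI$. Then $N\succeq I/t$, so $\Psi(I)/t\preceq\Psi(N)\preceq tI$ and $t^2\ge q$.

When $\Phi$ is formed from $\hat K_{\rm MLE}$, we have $Q_A=n[S_A^{-1}]^0$. Hence $\Phi(\hat\Sigma)=n(\hat K_{\rm MLE}-\hat K)$, and the last claim follows from (2). ∎

The criterion does not by itself locate the threshold. When $n$ is comparable to $q$, the plug-in value $q(\hat K_{\rm MLE})$ need not be close to $q(K)$. Section V shows that the threshold can be as large as $4q$.

### C. A necessary sample size

The following bound has no explicit dependence on $p$.

**Theorem 2.** *If $0<\epsilon<1$ and $n\le(1-\epsilon)(q-c-1)$, then*
$$
P(\hat K\succeq0)\le2e^{-\epsilon^2n/72}.
$$
*In particular, $P(\hat K\succeq0)\le2e^{-n/288}$ whenever $n\le q/3$.*

*Proof.* We first recall why $\hat\Sigma$ is unbiased. We have $\hat\Sigma_{jj}=S_{jj}/n$, and $\hat\Sigma_{ij}=\hat\Sigma_{i,P_j}\hat\beta_j$ for $i<j$, where $\hat\beta_j$ is the least squares coefficient of $x_j$ on $x_{P_j}$. The leading $(j-1)\times(j-1)$ block of $\hat\Sigma$ therefore depends only on the first $j-1$ variables. Given these variables, $\hat\beta_j$ is unbiased. All entries are integrable, since $|\hat\Sigma_{ij}|\le(S_{ii}+S_{jj})/(2n)$. Induction on $j$ now gives $E\hat\Sigma=\Sigma$. By completeness,
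$$
\hat V:=T^{-1}\hat\Sigma T^{-T}=E\{Z^TZ/n\mid\text{clique blocks of }S\}. \tag{11}
$$

Let $q_0=\|\Lambda\|$, so that $n\le(1-\epsilon)q_0$. Choose a unit vector $y$ with $\Lambda y=q_0y$, and put
$$
u=\hat Vy,\qquad \alpha=y^T\hat Vy,\qquad \beta=q_0^{-1}\sum_jy^T\Pi_j\hat V\Pi_jy .
$$
Agreement on cliques gives $U_j^T\hat VU_j=R_j^{-2}$. Apply the inequality $w^TR_j^2w\ge2b^Tw-b^TR_j^{-2}b$ with $w=U_j^Tu$ and $b=U_j^Ty$, and sum over $j$. The result is
$$
n\sum_ju^TY_ju\ge2q_0\alpha-q_0\beta .
$$
By (8) and (9), $W\preceq\hat V^{-1}-\sum_jY_j$. Consequently,
$$
n\,u^TWu\le n\alpha-2q_0\alpha+q_0\beta\le q_0\{\beta-(1+\epsilon)\alpha\}. \tag{12}
$$

Both $\alpha$ and $\beta$ have the form $\operatorname{Tr}(N\hat V)$ with a deterministic $N\succeq0$ of unit trace. The variable $\operatorname{Tr}(NZ^TZ)/n$ is a convex combination of $\chi_n^2/n$ variables. By (11) and Jensen's inequality, the moment generating functions of $\alpha$ and $\beta$ are at most that of $\chi^2_n/n$. Chernoff's bound then shows that each of the events $\{\alpha\le1-\epsilon/3\}$ and $\{\beta\ge1+\epsilon/3\}$ has probability at most $e^{-n(\epsilon/3)^2/8}$. Outside these events (12) is negative, because $(1+\epsilon)(1-\epsilon/3)\ge1+\epsilon/3$.

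If $n\le q/3$, then $q-c-1\ge q-n\ge2n$, and we may take $\epsilon=1/2$. ∎

## IV. The positive definiteness threshold

### A. Extreme eigenvalues of the MVUE

**Theorem 3.** *Let $\ell\ge\log(2p)$, $\kappa=c+\ell^3$ and $\mu=q+\ell^3$. If $n\ge C\kappa$, then with probability at least $1-Ce^{-\ell}$, for both signs,*
$$
\Big|\sqrt n\,\lambda_{\max}\big(\pm(W-I)\big)-\sqrt{n_*}\Big|
\le Cq^{1/4}\ell^{3/4}+C\sqrt\kappa\Big(\sqrt{\frac\mu n}+\frac\mu n\Big). \tag{13}
$$

The proof, given in Appendix A, shows that $\sqrt n(W-I)$ is close to the Gaussian matrix $X$ in (10). It does not require $n\gg q$. When $n$ is comparable to $q$, the sums $\sum_j\xi_j\xi_j^T$ and $\sum_jY_j$ in (8) both have norm of order one, but their difference is of order at most $\sqrt{\kappa/n}$. For $\kappa\ll q$, the extreme eigenvalues of $W$ are therefore approximately $1\pm\sqrt{n_*/n}$.

### B. The threshold is sharp

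We can now state the main result.

**Theorem 4.** *There is a universal constant $C_0$ with the following property. For any decomposable graph, any $K\in\mathcal K$ and any $\ell\ge\log(2p)$, let*
$$
\Delta=C_0\big(\sqrt{c+\ell^3}+q^{1/4}\ell^{3/4}\big).
$$

*(a) If $\sqrt n\ge\sqrt{n_*}+\Delta$, then $P(\hat K\succ0)\ge1-Ce^{-\ell}$.*

*(b) If $\sqrt n\le\sqrt{n_*}-\Delta$, then $P(\hat K\succeq0)\le Ce^{-\ell}+2e^{-n/288}$.*

*Consequently, along any sequence of models with $c+\log^3p=o(q)$ and $n\to\infty$, and for every fixed $\epsilon>0$,*
$$
P(\hat K\succ0)\longrightarrow
\begin{cases}1,& n\ge(1+\epsilon)n_*,\\ 0,& n\le(1-\epsilon)n_*.\end{cases}
$$

*Proof.* Suppose that $n\ge q/3$ and $n\ge C_0^2\kappa/12$. For large $C_0$, Theorem 3 applies, $\mu/n\le4$, and the right side of (13) is less than $\Delta$. With probability at least $1-Ce^{-\ell}$, we then have
$$
\big|\sqrt n\,\lambda_{\min}(W)-(\sqrt n-\sqrt{n_*})\big|<\Delta. \tag{14}
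$$
In case (a), $n\ge n_*\ge q$ and $n\ge\Delta^2\ge C_0^2\kappa$. Thus (14) applies and gives $W\succ0$.

In case (b), Theorem 2 covers $n\le q/3$. Otherwise,
$$
n>q/3\ge n_*/12\ge\Delta^2/12\ge C_0^2\kappa/12,
$$
and (14) gives $\lambda_{\min}(W)<0$.

For the last claim, take $\ell=\log(2p)$. Then $\Delta=o(\sqrt{n_*})$, and $\ell\to\infty$ because $p+1\ge q\to\infty$. ∎

Theorems 2 and 4 also give the order of the threshold for arbitrary clique sizes. The MVUE is positive definite with high probability when $n\ge C(q+\log^3p)$, and is exponentially unlikely to be so when $n\le q/3$.

The term $\sqrt c$ in $\Delta$ cannot be removed. For the complete graph, $\Psi(N)=\operatorname{Tr}(N)I+N$, which gives $n_*=4(p+1)$. Yet $\hat K\succ0$ for all $n\ge p+2$.

### C. The threshold limits every estimator

The MLE is always positive definite, so the threshold might seem to be an artifact of unbiasedness. The next theorem shows that $n_*$ is intrinsic to the estimation problem.

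**Theorem 5.** *Consider a sequence of models with $\log^3p=o(q)$. Fix $\epsilon,\delta\in(0,1)$, and let $\mathcal U=\{K'\in\mathcal K:\operatorname{err}(K',K)\le\delta\}$.*

*(a) If $q=o(n)$, then $\operatorname{err}(\hat K,K)=(1+o_P(1))\sqrt{n_*/n}$ under $K$.*

*(b) If $q=o(n)$, then every sequence of estimators $\tilde K$ satisfies*
$$
\sup_{K'\in\mathcal U}P_{K'}\Big(\operatorname{err}(\tilde K,K')\ge(1-\epsilon)\sqrt{n_*/n}\Big)\longrightarrow1 .
$$

*(c) If $n=O(q)$, then no estimator is consistent in relative spectral error uniformly over $\mathcal U$.*

The proof is in Appendix B. Thus a small relative error $\rho$ costs $n_*/\rho^2$ samples to leading order. At the sample sizes where the MVUE tends to be indefinite, neither projection nor any other method gives uniformly vanishing relative error.

## V. Examples

We first give a condition under which the program (3) is asymptotically solved by $q$.

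**Theorem 6.** *Suppose that $c+1\le h\le q$ and that at most $h$ diagonal entries of $\Lambda$ exceed $h$. Then*
$$
q\le n_*\le\big(1+C(h/q)^{1/3}\big)q .
$$

The proof is in Appendix C. We now revisit the structures considered in [1].

- *Two coupled blocks and arrow.* Suppose that some node is adjacent to all others, and number it first. Then $e_1\in V_{P_j}$ for all $j\ge2$, so $\Lambda_{11}=p-1$ and $q=p+1$ for every $K$. By Theorem 1, $\hat K\succ0$ exactly when $n>p+1$. This contains the two-clique observation of [1].

- *Banding.* Let $x_1,\dots,x_p$ be consecutive values of a stationary autoregression of order $L$, with spectral density $f(\omega)=\sum_kE\{x_0x_k\}e^{-ik\omega}$. Let $\Sigma_L$ be the covariance of $L$ consecutive values, let $s(\omega)=(1,e^{i\omega},\dots,e^{i(L-1)\omega})^T$, and put
$$
\phi=\max_\omega f(\omega)\,s(\omega)^H\Sigma_L^{-1}s(\omega).
$$
This is the peak ratio of the spectrum to its Capon spectrum [15]. Appendix C shows that $\|\Lambda\|\le\phi$, that $\|\Lambda\|\to\phi$ as $p\to\infty$ for a fixed process, and that Theorem 6 applies with $h=L+2$.

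  For $L=1$ and lag-one correlation $\rho>0$, $\|\Lambda\|$ is the largest eigenvalue of $[\rho^{|i-k|}]_{i,k<p}$. It lies between the mean and the maximum of the row sums. Hence, when $\log^3p\ll(1-\rho)^{-1}\ll p$, there is a sharp threshold at
$$
n_*\sim\frac{1+\rho}{1-\rho}.
$$
The number of independent records must exceed the integrated autocorrelation time within one record.

- *Multiscale.* Consider a complete $b$-ary tree of depth $H$, numbered from the root, with unit variances and parent-child correlation $\rho\in(0,1)$. Put $\theta=\rho\sqrt b$. Here $\Lambda=bT_0^TT_0$, where $T_0$ consists of the non-leaf rows of $T$. Apart from zero columns, $T_0=\sum_{k<H}\rho^kJ^kD$. The matrix $J$ is the child-parent incidence matrix, with $\|J\|\le\sqrt b$, and $D$ is diagonal with $0\preceq D\preceq I$ and $D_{11}=1$. Therefore,
$$
b\sum_{k<H}\theta^{2k}=\Lambda_{11}\le\|\Lambda\|\le b\Big(\sum_{k<H}\theta^k\Big)^2 .
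$$
Fix $b\ge2$ and $\rho$, and let $H\to\infty$. If $b\rho^2<1$, then $q$ is bounded and $O(\log^3p)$ samples suffice.

  If $b\rho^2>1$, a node $j$ at depth $i$ has $\Lambda_{jj}\le b\sum_{k<H-i}\theta^{2k}\le\theta^{-2i}q$. For any fixed $\delta\in(0,1)$, only boundedly many of these entries exceed $\delta q$, so Theorem 6 eventually applies with $h=\delta q$. There is thus a sharp threshold at
$$
n_*\sim q\asymp p^{\log(b\rho^2)/\log b}.
$$
The dividing line $b\rho^2=1$ is the Kesten–Stigum bound [16].

- *Wide trees.* The factor four in Theorem 1 is also attained with cliques of size two. Take the same tree with $K=I$ and $H\ge2$, so that $q=b+3$. Suppose that $N^{-1}+\Psi(N)\preceq tI$, and let $m_k$ be the smallest diagonal entry of $N$ at depth $k$. We have $(N^{-1})_{ii}\ge1/N_{ii}$. By (6), $\Psi(N)_{ii}$ is at least the sum of $N_{jj}$ over the children $j$ of $i$. Hence $1/m_k+bm_{k+1}\le t$ for $0\le k<H$. Summing gives
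$$
Ht\ge\sum_{k=1}^{H-1}\Big(\frac1{m_k}+bm_k\Big)\ge2(H-1)\sqrt b .
$$
If $H\to\infty$ and $(H\log b)^3=o(b)$, the sharp threshold is therefore $n_*\sim4q$.

## VI. Conclusion and future work

We determined the sample size at which the MVUE in a decomposable model becomes positive definite. It is given by the program (3), lies between one and four times the effective dimension, and is also the constant in the local minimax relative error. The requirement $n>p+1$ found in [1] for two coupled blocks is the extreme case $q=p+1$.

Two regimes remain open. When the largest clique is comparable to $q$, as in a wide band with weak correlations, we obtain the threshold only up to a constant factor. When $q=O(\log^3p)$, we show that $O(\log^3p)$ samples suffice, but we do not determine the exact dependence on $p$.

## Appendix A: Proof of Theorem 3

We use two known results.

*Gaussian spectral edges* ([13, Corollary 2.3 and (1.6)], building on [12], [14]). Let $G$ be a centered real symmetric $d\times d$ matrix with jointly Gaussian entries, $d\ge2$. Let $\sigma^2=\|EG^2\|$, let $v^2$ be the norm of the covariance matrix of its entries, and put $\tau=\inf_{N\succ0}\lambda_{\max}(N^{-1}+E\{GNG\})$. Then, for all $t\ge0$,
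$$
P\Big(|\lambda_{\max}(G)-\tau|>C\sqrt{\sigma v}\,\big((\log d)^{3/4}+t\big)\Big)\le e^{-t^2}. \tag{15}
$$
We have bounded the parameter $\sigma_*$ of [13] by $\sqrt{\sigma v}$. The infimum may be restricted to real $N$, because the objective is convex and invariant under complex conjugation.

*Gaussian singular values* [17]. For $d\le n$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

Write $\|G\|_{(\ell)}=(E\|G\|^\ell)^{1/\ell}$. Let $G$ be any centered Gaussian $p\times p$ matrix, and now put $\sigma^2=\max(\|EGG^T\|,\|EG^TG\|)$. Apply (15) to $\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$, use $\tau\le2\sigma$, and integrate the tail. This gives
$$
\|G\|_{(\ell)}\le2\sigma+C\sqrt{\sigma v}\,\ell^{3/4}\le C(\sigma+v\ell^{3/2}). \tag{16}
$$

**Step 1: the edges of $X$.** By (5), the coefficient matrices of the independent standard Gaussian variables in (10) are mutually orthogonal, each with squared Frobenius norm two. Thus $X$ has $v^2=2$. By (7), it has $\sigma^2=q$ and $\tau=\sqrt{n_*}$. Since $-X$ has the same law as $X$, (15) gives
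$$
|\lambda_{\max}(\pm X)-\sqrt{n_*}|\le Cq^{1/4}\ell^{3/4} \tag{17}
$$
with probability at least $1-2e^{-\ell}$.

**Step 2: the quadratic term.** The matrix $\Gamma$ has $E\Gamma\Gamma^T=\Lambda$, $E\Gamma^T\Gamma=\operatorname{diag}(d_j)$ and $v\le1$. By (16),
$$
\|\Gamma\|_{(\ell)}\le C\sqrt\mu. \tag{18}
$$
We use the standard Gaussian decoupling argument. Let $\Gamma'$ be a copy of $\Gamma$, independent of the data, with columns $\gamma_j'=U_jg_j'$. The matrices $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are independent copies of $\Gamma$, and
$$
\Gamma\Gamma^T-\Gamma'\Gamma'^T=\Gamma_+\Gamma_-^T+\Gamma_-\Gamma_+^T .
$$
By Jensen's inequality, $\|\Gamma\Gamma^T-\Lambda\|_{(\ell)}\le2\|\Gamma\Gamma'^T\|_{(\ell)}$.

Given $\Gamma'$, the matrix $G=\Gamma\Gamma'^T$ is centered Gaussian, with $v\le\|\Gamma'\|$ and
$$
EGG^T=\sum_j|g_j'|^2\Pi_j,\qquad EG^TG=\sum_jd_j\gamma_j'\gamma_j'^T .
$$
Hence $\sigma\le\sqrt q\max_j|g_j'|+\sqrt c\,\|\Gamma'\|$. Also,
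$$
\big(E\max_j|g_j'|^\ell\big)^{1/\ell}\le Cp^{1/\ell}\sqrt{c+\ell}\le C\sqrt\kappa .
$$
Applying (16) conditionally and then (18), we obtain
$$
\|\Gamma\Gamma^T-\Lambda\|_{(\ell)}\le C\sqrt{\kappa\mu}. \tag{19}
$$

**Step 3: the random regressors.** Apply the singular value bound with $t=2\sqrt\ell$ to each $Z_j$. Apply it also to each $\sqrt{r_j}$, which is distributed as the norm of a standard Gaussian vector of length $n-d_j$. Since $n\ge C\kappa$, a union bound shows that with probability at least $1-Ce^{-\ell}$, for all $j$,
$$
\|R_j-I\|\le\eta:=C\sqrt{\kappa/n}\le1,\qquad |a_j-1|\le C\sqrt{\ell/n},\qquad|\zeta_j|\le2\sqrt\ell. \tag{20}
$$

Let $D_j=R_j-I$ if $\|R_j-I\|\le\eta$, and $D_j=0$ otherwise. Let $\Gamma^\sharp$ have columns $U_jD_jg_j$. These columns are dependent, but a standard contraction argument compares them with those of $\Gamma$. Define
$$
g_j^\pm=\eta^{-1}\big\{D_jg_j\pm(\eta^2I-D_j^2)^{1/2}g_j'\big\}.
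$$
Condition on the first $j-1$ columns of $Z$ and on $g_1',\dots,g_{j-1}'$. Then $D_j$ is fixed, and each of $g_j^+$ and $g_j^-$ is standard Gaussian. For either sign, the matrix with columns $U_jg_j^\pm$ therefore has the law of $\Gamma$. Since $D_jg_j=\eta(g_j^++g_j^-)/2$,
$$
\|\Gamma^\sharp\|_{(\ell)}\le\eta\|\Gamma\|_{(\ell)}\le C\eta\sqrt\mu. \tag{21}
$$

**Step 4: conclusion.** By Markov's inequality, the bounds (18), (19) and (21) hold for the spectral norms themselves, with an extra factor $e$, outside an event of probability $3e^{-\ell}$. Assume these bounds and (20).

The matrix with columns $\xi_j$ is then $\Xi=(\Gamma+\Gamma^\sharp)/\sqrt n$. By (8),
$$
\begin{aligned}
W-I-\frac X{\sqrt n}={}&(I+\Xi)\operatorname{diag}(a_j-1)(I+\Xi)^T-\sqrt{\frac2n}\operatorname{diag}(\zeta)\\
&+\frac{\Gamma^\sharp+\Gamma^{\sharp T}}{\sqrt n}+\frac{\Gamma\Gamma^T-\Lambda}n\\
&+\Big(\Xi\Xi^T-\frac{\Gamma\Gamma^T}n\Big)+\frac1n\sum_jU_j(I-R_j^2)U_j^T .
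\end{aligned}
$$
The first line has norm at most $C\sqrt{\ell/n}\,(1+\mu/n)$. The second has norm at most $C\eta\sqrt{\mu/n}$. The third has norm at most $C\eta\mu/n$, since its last term lies between $-3\eta\Lambda/n$ and $3\eta\Lambda/n$. Therefore,
$$
\|\sqrt n(W-I)-X\|\le C\sqrt\ell+C\sqrt\kappa\big(\sqrt{\mu/n}+\mu/n\big).
$$
Together with (17) and Weyl's inequality, this proves (13). ∎

## Appendix B: Proof of Theorem 5

Take $\ell=\log(2p)$, which tends to infinity.

*Part (a).* We have $\kappa\le\mu=(1+o(1))q=o(n)$. The right side of (13) is therefore $o(\sqrt q)$, and $q\le n_*$.

*Part (b).* The error is invariant under congruence, so we whiten by the fixed matrix $T$ and take $K=I$. Choose $t\to\infty$ so slowly that $t^2\sqrt{q/n}\to0$. Draw independent vectors $b_j\sim\mathcal N(0,t^2I_{d_j}/n)$, let $B$ have columns $U_jb_j$, and put
$$
K_B=(I+B)(I+B)^T=\sum_j(e_j+U_jb_j)(e_j+U_jb_j)^T .
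$$
This defines a prior on the model. Indeed, $\det(I+B)=1$, and $T^{-T}(e_j+U_jb_j)$ is supported on the complete set $F_j$ by (5).

The matrix $B$ has the law of $t\Gamma/\sqrt n$. By (18),
$$
\|B\|=o_P(1),\qquad K_B=I+B+B^T+o_P(\sqrt{q/n}) \tag{22}
$$
in spectral norm. In particular, the prior mass of $\mathcal U$ tends to one.

The likelihood of the whitened data $Z$ is proportional to $\exp(-\frac12\sum_j|Ze_j+Z_jb_j|^2)$. Under the posterior, the $b_j$ are therefore independent Gaussian vectors with covariances $(Z_j^TZ_j+nt^{-2}I)^{-1}$.

Given $B$ with $\|B\|<1$, the rows of $Z_j$ are independent with covariance at most $(1-\|B\|)^{-2}I$. The singular value bound and $c+\log p=o(n)$ give $\max_j\|Z_j\|^2\le(1+o_P(1))n$. Hence, with probability tending to one, every posterior covariance is at least $(1-\epsilon/4)^2I/n$. For such data, the posterior law of $B$ is that of a fresh copy of $(1-\epsilon/4)\Gamma/\sqrt n$ plus an independent matrix.

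Anderson's inequality [18] states that translating a symmetric convex set cannot increase its centered Gaussian measure. For such data and any estimator, it gives
$$
P\Big(\|\tilde K-I-B-B^T\|\le(1-\tfrac\epsilon2)\sqrt{n_*/n}\ \Big|\ Z\Big)
\le P\Big(\|\Gamma+\Gamma^T\|\le\tfrac{1-\epsilon/2}{1-\epsilon/4}\sqrt{n_*}\Big).
$$
The right side tends to zero by (17), because $\|X-\Gamma-\Gamma^T\|=O_P(\sqrt\ell)$.

Finally, $\operatorname{err}(\tilde K,K_B)\ge\|\tilde K-K_B\|/\|K_B\|$. By (22), this is at least $(1-\epsilon)\sqrt{n_*/n}$ with probability tending to one under the joint law of $B$ and $Z$. Since the prior concentrates on $\mathcal U$, part (b) follows.

*Part (c).* A uniformly consistent estimator would satisfy $\sup_{K'\in\mathcal U}P_{K'}(\operatorname{err}(\tilde K,K')>\rho)\to0$ for some positive sequence $\rho\to0$. Let $n'=\lceil n_*/(16\rho^2)\rceil$. Then $q=o(n')$, and eventually $n'\ge n$ and $\frac12\sqrt{n_*/n'}>\rho$. Applying the estimator to the first $n$ of $n'$ samples contradicts part (b) with $\epsilon=1/2$. ∎

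## Appendix C: Bounds for the examples

*Proof of Theorem 6.* Put $\epsilon=(h/q)^{1/3}\le1$, $\nu=(1+\epsilon)q$ and $N=(I-\Lambda/\nu)^{-1}$. Since $\|\Lambda\|\le q$,
$$
\|N\|\le2/\epsilon,\qquad N\preceq I+\Lambda/(\epsilon q).
$$
Thus $N_{jj}\le1+\epsilon^2$ for all but at most $h$ indices, and
$$
\sum_jN_{jj}\Pi_j\preceq(1+\epsilon^2)\Lambda+(2h/\epsilon)I\preceq\Lambda+3\epsilon^2qI .
$$
The bound $|Ne_j|^2\le\|N\|N_{jj}$ and the Cauchy–Schwarz inequality give
$$
\Pi_jNe_je_j^T+e_je_j^TN\Pi_j\preceq\epsilon N_{jj}\Pi_j+\epsilon^{-1}\|N\|e_je_j^T .
$$
Substituting in (6),
$$
\Psi(N)\preceq(1+\epsilon)\sum_jN_{jj}\Pi_j+(c+1+\epsilon^{-1})\|N\|I\preceq\Lambda+11\epsilon qI .
$$
Hence $N^{-1}+\Psi(N)/\nu\preceq(1+11\epsilon)I$. Using $N/\sqrt\nu$ in (7) yields $n_*\le(1+11\epsilon)^2(1+\epsilon)q$. The lower bound is part of Theorem 1. ∎

*The banded model.* Identify a vector $w\in\mathbb R^p$ with the random variable $w^Tz$. This is an isometry, under which $\Pi_j$ becomes the projection onto the span of $x_{P_j}$. For $j\in\mathbb Z$, let $\bar\Pi_j$ project onto the span of $x_{j-L},\dots,x_{j-1}$. Then $|\Pi_jw|\le|\bar\Pi_jw|$, with equality for $L<j\le p$.

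For a finite combination $w=\sum_k\alpha_kx_k$ with $\hat\alpha(\omega)=\sum_k\alpha_ke^{-ik\omega}$, Parseval's identity gives
$$
|w|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\alpha|^2f\,d\omega,\qquad
\sum_{j\in\mathbb Z}|\bar\Pi_jw|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\alpha|^2f^2\,s^H\Sigma_L^{-1}s\,d\omega .
$$
The supremum of the ratio of the second expression to the first is $\phi$. Hence $\|\Lambda\|\le\phi$. Shifting a fixed, nearly optimal $w$ to the middle of the record shows that $\|\Lambda\|\to\phi$.

For $j>L$, the vector $e_j$ corresponds to the normalized innovation $\varepsilon_j$ of the stationary process. The innovations are orthonormal, so stationarity gives
$$
\Lambda_{jj}\le\sum_{k\in\mathbb Z}|\bar\Pi_0\varepsilon_{j-k}|^2\le\operatorname{Tr}\bar\Pi_0=L .
$$
At most $L$ diagonal entries of $\Lambda$ can therefore exceed $L$. Since $c+1=L+2\le q$, Theorem 6 applies with $h=L+2$.
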